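# Enforcing constraints under unawareness is as easy as auditing them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction under constraints that involve a variable hidden at inference time, such as a sensitive attribute. Plug-in guarantees for this problem pay the nonparametric error of estimating the conditional law of that variable. We show that the constraints need not pay this price. If a family of expectation constraints can be met whenever the distribution is known, then it can be met from $n$ observations up to the error of auditing one fixed predictor, times a polylogarithmic factor. The bound holds for every distribution, does not depend on the sizes of the feature and prediction spaces, and is optimal up to that factor. The key step is an estimator of the conditional law that passes, at rate $\widetilde O(n^{-1/2})$, tests depending arbitrarily on the estimator itself. Iterative methods give $n^{-1/4}$ or $n^{-1/3}$ for this task. The results concern sample complexity, and we do not claim computational efficiency.

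## 1 Introduction

Group fairness restricts the joint law of a prediction and a sensitive attribute $S$. When $S$ is observed at inference time, regression under demographic parity has an explicit solution (Chzhen et al., 2020; Le Gouic et al., 2020). Under *unawareness* only the features $X$ are observed, and the optimal rule depends on the conditional law $\tau(X)$ of $S$ (Divol and Gaucher, 2024). Building on the discretization of Agarwal et al. (2019), Chzhen, Hebiri and Taturyan (2024) gave a post-processing algorithm for this case. They later extended it to finitely many general expectation constraints (Chzhen, Hebiri and Taturyan, 2025).

Their fairness bound has two terms. The unlabeled sample contributes a parametric term, and the estimate $\hat\tau$ contributes $\|\hat\tau-\tau\|$. The second term can vanish arbitrarily slowly. By contrast, *auditing* a given predictor needs no estimate of $\tau$: one evaluates the constraints on a fresh sample. This raises a basic question. Does it take more data to enforce a constraint than to check it?

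The difficulty is circular. It suffices that $\hat\tau$ be unbiased on the tests used to audit the final predictor. But that predictor is computed from $\hat\tau$, so every correction of $\hat\tau$ changes the tests. We show that this circle can be closed with logarithmically many audits' worth of data.

**Contributions.** **i)** We show that every family of constraints that is satisfiable under each distribution can be enforced at its auditing rate, up to logarithms (Theorem 5.2). A matching lower bound is given in Proposition 5.4. **ii)** For any downstream procedure, we construct an estimate of $\tau$ under which nominal and true performance agree at the auditing rate. It is essentially as accurate as any given initial estimate (Theorems 3.3 and 5.3). **iii)** For regression under demographic parity, we remove $\|\hat\tau-\tau\|$ from the fairness guarantee (Corollary 6.1).

**Organization.** Section 2 sets up the problem. Section 3 develops the method and compares it with earlier work. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 treats demographic parity. The proofs are in the appendix.

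**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the laws on $[K]$, and $\nu g=\int g\,d\nu$. Shannon entropy is $\mathrm{Ent}$, mutual information is $I$, and $C$ is a universal constant that may change between occurrences. For a class $\mathcal G$ of $[-1,1]$-valued functions and independent uniform signs $\epsilon_i$,
$$\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu g|,\qquad \mathfrak R_n(\mathcal G)=\max_{z_1,\dots,z_n}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\epsilon_ig(z_i)\Big|.$$
By Jensen's inequality, $\mathfrak R_n$ is nonincreasing in $n$ and $n\mathfrak R_n$ is nondecreasing.

## 2 Problem setup

Let $(X,S)\sim P$ take values in $\mathcal X\times[K]$. Write $P=\mu\otimes\tau$, where $\mu$ is the law of $X$ and $\tau(x)\in\Delta_K$. The variable $S$ collects everything hidden at inference time, and may include a discretized response. An observation is *labeled* if it includes $S$.

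A predictor is a Markov kernel $\pi$ from $\mathcal X$ to a set $\mathcal A$. We write $P\pi$ for the law of $(X,S,A)$, where $A\sim\pi(\cdot\mid X)$ is independent of $S$ given $X$. The sets $\mathcal X$ and $\mathcal A$ are finite but arbitrarily large. Unless stated otherwise, $n,K\ge2$.

Fix a class $\mathcal H$ of *tests* $h:\mathcal X\times[K]\times\mathcal A\to[-1,1]$. A *criterion* is a convex function $\Phi$ of the law of $(X,S,A)$ such that
$$|\Phi(Q)-\Phi(Q')|\le\|Q-Q'\|_{\mathcal H}.$$
Examples are an expected loss $Qh$ and the largest violation $\sup_h(Qh-\varepsilon_h)_+$ of a family of constraints.

By symmetrization, $n$ labeled observations estimate all tests of a *fixed* predictor with expected uniform error at most $2\mathfrak R_n(\mathcal H)$. We therefore call
$$r_n=\max\{\mathfrak R_n(\mathcal H),n^{-1/2}\}$$
the *auditing rate*. For binary tests of VC dimension $d\geq 1$, it is at most $C\sqrt{d/n}$.

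A *forecast* is a map $\tau':\mathcal X\to\Delta_K$. Its error is $d^2(\tau',\tau)=\mathbb E\|\tau'(X)-\tau(X)\|_2^2$.

## 3 Our methodology

**Revealing only part of the data.** By the minimax theorem, we may suppose that $P$ is drawn from a known prior. The posterior mean is then unbiased for every data-dependent test. However, the posterior can have a large variance in some direction, and a test that sees the posterior mean may find that direction. We therefore condition only on a summary $U$ of the data, chosen so that no short additional message can change the forecast much.

Call a random law $\nu$ *$m$-regular around $P$* if
$$\mathbb E\exp(m\,\nu f)\le(Pe^f)^m\quad\text{for every real function }f.$$
This holds for $\nu=P$ and for the empirical law of at least $m$ independent draws from $P$. If $P$ is uniform on a finite set, it also holds for at least $m$ draws without replacement. Indeed, convex functions of the sample sum have smaller expectation without replacement than with it (Hoeffding, 1963, Theorem 4).

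**Lemma 3.1 (A summary that is hard to improve).** Let $J\ge\max\{1,\log_2m\}$. Let $P_0,D_1,P_1,\dots,D_J,P_J$ be random laws on $\mathcal X\times[K]$ taking finitely many values. Suppose that, given $(P_0,D_1,\dots,P_{j-1})$, both $D_j$ and $P_j$ are $m$-regular around $P_{j-1}$.

Then there is a finite-valued $U$, generated from $(D_1,\dots,D_J)$ by a Markov kernel, with the following property. Let $V$ be any finite-valued variable, arbitrarily coupled with the preceding ones, and draw $(X,S)$ from $P_J$ conditionally on all of them. Then
$$\mathbb E\big\|\mathrm{Law}(S\mid X,U,V)-\mathrm{Law}(S\mid X,U)\big\|_1^2\le\alpha^2\big(\mathrm{Ent}(V\mid U)+2\big),$$
where $\alpha^2=288J^2(2+\log 2K)/m$.

In the simplest application, $P_j=P$ for all $j$ and the $D_j$ are empirical laws of independent batches. The sender of $V$ may know $P$, so $V$ can name the test on which the forecast is worst. This gives the next statement.

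**Lemma 3.2.** In the setting of Lemma 3.1, let $\mu_J$ be the first marginal of $P_J$, and let $\tau_U(x)=\mathrm{Law}(S\mid X=x,U)$. Let $\mathcal G_U$ be a class of $[-1,1]$-valued functions determined by $U$. Then $\mathbb E\|P_J-\mu_J\otimes\tau_U\|_{\mathcal G_U}$ is at most

- $\alpha\sqrt{\log(2M)+2}$, if always $|\mathcal G_U|\le M$;
- $C(1+\alpha\sqrt n)\,r\log n\,\log(nK|\mathcal X|)$, if always $\mathfrak R_n(\mathcal G_U)\le r$, where $r\ge n^{-1/2}$.

**A forecast that passes its own tests.** Removing the prior yields our main tool.

**Theorem 3.3.** Fix a forecast $\hat\tau$. To every forecast $\tau'$ assign, in an arbitrary way, a class $\mathcal G(\tau')$ of functions $\mathcal X\times[K]\to[-1,1]$. There is a randomized estimator $\tilde\tau$, based on $n$ labeled observations, such that for every $P$,
$$\mathbb E\|P-\mu\otimes\tilde\tau\|_{\mathcal G(\tilde\tau)}\le
\begin{cases}C\sqrt{\dfrac{\log^3n\,\log K\,\log(2M)}{n}}&\text{if all }|\mathcal G(\tau')|\le M,\\[2mm]
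C\,r\log^4(nK|\mathcal X|)&\text{if all }\mathfrak R_n(\mathcal G(\tau'))\le r,\ r\ge n^{-1/2},\end{cases}$$
and
$$\mathbb E\,d^2(\tilde\tau,\tau)\le d^2(\hat\tau,\tau)+\frac{C\log^3n\,\log K}{n}.$$

The assignment $\tau'\mapsto\mathcal G(\tau')$ is known to the estimator, but no continuity is required of it. The union of the classes may contain every $[-1,1]$-valued function, so the result does not come from uniform convergence.

**From a batch to the population.** It remains to deal with the unknown $\mu$. A *batch rule* maps $x_1,\dots,x_k$ and an auxiliary variable $\xi$ to laws $q_1,\dots,q_k$ on $\mathcal A$. Given $2k-1$ unlabeled observations, it induces a predictor $\hat\pi$ as follows. To predict at $x$, draw $k-1$ of the observations in order without replacement, insert $x$ at a uniform position $j$, apply the rule, and sample from $q_j$.

**Lemma 3.4.** Let $(X_i,S_i)_{i\le 2k-1}$ be i.i.d. from $P$ and independent of $\xi$. Let $q$ be the output of a batch rule on $X_1,\dots,X_k$, and let $\hat\pi$ be the induced predictor. For every criterion,
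$$\mathbb E\,\Phi(P\hat\pi)\le\mathbb E\,\Phi\Big(\frac1k\sum_{i=1}^k\delta_{X_i}\otimes\tau(X_i)\otimes q_i\Big)+2\mathfrak R_k(\mathcal H).$$
The inequality also holds with $\delta_{S_i}$ in place of $\tau(X_i)$.

**Summary and relation to earlier work.** The guarantee in Theorem 3.3 is the statistical form of *code-access outcome indistinguishability* (Dwork et al., 2021). The standard construction repeatedly finds a failed test and corrects the forecast (Hébert-Johnson et al., 2018). Accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ rounds. This gives the rate $n^{-1/4}$ with fresh samples, or $n^{-1/3}$ with adaptive data analysis (Bassily et al., 2016). To our knowledge, the exponent $1/2$ is new even for $M=1$.

Methods based on approachability (Blackwell, 1956) reach that exponent for fixed finite families of tests that see the predictor through its value at $X$. See Okoroafor et al. (2025) and Hu et al. (2026) for recent developments. For general families, their guarantees go through online learning of the tests. Online complexity can be of constant order while $r_n=O(n^{-1/2})$, as it is for thresholds on a large ordered set $\mathcal A$. Theorem 5.2 replaces online complexity by $r_n$.

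In the fairness literature, Diana et al. (2022) build proxies for $S$ that are valid for a fixed downstream class, and pay for the complexity of that class. Hou and Zhang (2024) obtain distribution-free fairness for classification. Adjusting a nuisance estimate to its intended use is also the principle of targeted learning (van der Laan and Rubin, 2006).

Several ingredients of our proof are borrowed.

- The minimax step is classical in forecast testing (Sandroni, 2003). Elder (2016) identified the weakness of the posterior mean under adaptive queries.
- Conditioning to remove correlations underlies the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).
- Each step of Lemma 3.1 solves a version of the information bottleneck (Tishby et al., 1999), as in Tao's (2006) entropy proof of the regularity lemma. Overfitting is controlled through information, following Russo and Zou (2016).
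- Lemma 3.4 combines transductive prediction (Haussler et al., 1994; Aden-Ali et al., 2023) with subsample averaging (see Soloff et al., 2024).

The new ingredient is the recursion in Lemma 3.1, in which each fresh batch halves the error term left by overfitting to the previous one.

## 4 Proposed algorithm

Let $n\le k\le n^2$ and $N=n+k$. A *solver* $\Gamma$ maps features $x\in\mathcal X^N$ and forecasts $\theta\in\Delta_K^N$ to laws $q_1,\dots,q_N$ on $\mathcal A$. Its *nominal law* is
$$\tilde Q=\frac1N\sum_{i=1}^N\delta_{x_i}\otimes\theta_i\otimes q_i.$$
A typical solver minimizes the risk under $\tilde Q$ subject to constraints on $\tilde Q$. We impose no condition on it.

**Algorithm 1.** *Input:* a solver $\Gamma$, tests $\mathcal H$, a fixed forecast $\hat\tau$, $n$ labeled and $2k-1$ unlabeled observations.

1. Draw $i_1,\dots,i_n$ independently and uniformly from $[N]$. Complete their set of values to a set of $n$ positions by a fixed rule, and place the labeled observations there.
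2. Given a batch of $k$ features, place them at the other positions. Call the resulting feature vector $x\in\mathcal X^N$.
3. Compute $\tilde\theta$ by applying Theorem 3.3 to the sample $(i_l,S_{i_l})_{l\le n}$. Use the feature space $[N]$, the initial forecast $i\mapsto\hat\tau(x_i)$, and the classes
$$\mathcal G(\theta)=\Big\{(i,s)\mapsto\sum_a\Gamma_i(x,\theta)(a)\,h(x_i,s,a):h\in\mathcal H\Big\}.$$
4. Output the coordinates of $q=\Gamma(x,\tilde\theta)$ at the $k$ batch positions.

*Return* the predictor $\hat\pi$ induced by this batch rule and the unlabeled observations.

## 5 Theoretical guarantees

When $\tau$ is known, Lemma 3.4 alone gives the auditing rate, with no logarithm and no constraint qualification.

**Theorem 5.1.** Let $\Phi$ be a criterion and let $\tau$ be known. From $2k-1$ unlabeled observations one can construct $\hat\pi$ such that, for every $\mu$,
$$\mathbb E\,\Phi(P\hat\pi)\le\min_\pi\Phi(P\pi)+4\mathfrak R_k(\mathcal H).$$

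**Extension to unknown $\tau$.** Without assumptions on $\tau$, no method approaches $\min_\pi\Phi(P\pi)$ for all criteria, since this would include learning the Bayes classifier. The natural target is the level that a designer who knows the distribution can always guarantee:
$$v(\Phi)=\sup_{P'}\min_\pi\Phi(P'\pi).$$

**Theorem 5.2 (Enforcing is as easy as auditing).** For every class $\mathcal H$ and criterion $\Phi$, one can construct $\hat\pi$ from $n$ labeled observations, and no other data, so that for every $P$,
$$\mathbb E\,\Phi(P\hat\pi)\le v(\Phi)+C\,r_n\log^4(nK).$$
In particular, if the constraints $(P\pi)h\le\varepsilon_h$, $h\in\mathcal H$, are satisfiable under every distribution, their largest violation has expectation at most $Cr_n\log^4(nK)$.

This covers, for example, multicalibration and group-conditional coverage of set-valued predictors. In these problems $|\mathcal A|$ is exponential in $K$, and it does not enter the bound.

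With additional unlabeled data, we can also keep the benefit of a good initial forecast.

**Theorem 5.3 (Nominal performance is true performance).** Let $\hat\pi$ be the output of Algorithm 1. Let $(X_i)_{i\le N}$, $\tilde\theta$ and $\tilde Q$ be the features, forecast and nominal law obtained by running steps 1–4 on a batch of $k$ independent draws from $\mu$. For every $P$ and simultaneously for all criteria $\Phi$,
$$\mathbb E\,\Phi(P\hat\pi)\le\mathbb E\,\Phi(\tilde Q)+C\,r_n\log^4(nK)+\frac{2n}{k}.$$
Moreover,
$$\mathbb E\,\frac1N\sum_{i=1}^N\|\tilde\theta_i-\tau(X_i)\|_2^2\le d^2(\hat\tau,\tau)+\frac{C\log^3n\,\log K}{n}+\frac{4n}{k}.$$

Once $k\ge n^{3/2}$, whatever the solver enforces nominally holds in truth at the auditing rate, up to logarithms, however poor $\hat\tau$ is.

The last result shows that the auditing rate cannot be improved in general, and that Theorem 3.3 must depend on $K$.

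**Proposition 5.4.** Let $\mathcal F$ be any class of $[-1,1]$-valued functions on a finite set.

1. There is a problem with $K=|\mathcal A|=2$, $\mathfrak R_n(\mathcal H)\le\mathfrak R_n(\mathcal F)$ and $v(\Phi)=0$ in which every method using $n$ labeled observations has $\sup_P\mathbb E\,\Phi(P\hat\pi)\ge\mathfrak R_n(\mathcal F)/8$, even if $\mu$ is known.
2. There is a problem with $K=1$ and $\mathfrak R_n(\mathcal H)\le\mathfrak R_n(\mathcal F)$ in which every method using $n$ observations has $\sup_P\{\mathbb E\,\Phi(P\hat\pi)-\min_\pi\Phi(P\pi)\}\ge\mathfrak R_n(\mathcal F)/16$.
3. For $K=3^{2^{n+1}}$ and $|\mathcal X|=1$, there are classes $\mathcal G(\tau')$ of size at most two for which every estimator has $\sup_P\mathbb E\|P-\mu\otimes\tilde\tau\|_{\mathcal G(\tilde\tau)}\ge1/16$.

## 6 Illustration: regression under demographic parity

Let $\eta$ be the regression function and $\hat\eta$ a fixed estimate, both with values in $[-B,B]$. Set $\mathcal R(\pi)=\mathbb E(A-\eta(X))^2$ and $p_s=\mathbb P(S=s)$. Let $\mathcal R^\star$ be the infimum of $\mathcal R$ over all real-valued randomized predictors with $A$ independent of $S$. We measure unfairness by
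$$\mathcal U(\pi)=\max_s\,p_s\sup_y\big|\mathbb P(A\le y\mid S=s)-\mathbb P(A\le y)\big|.$$

Run Algorithm 1 with $k=n^2$ on the uniform grid of $2\lceil\sqrt n\rceil+1$ points in $[-B,B]$. The tests are the functions $\mathbb 1\{s=s_0,a\le y\}$, $\mathbb 1\{a\le y\}$ and $(a-\hat\eta(x))^2/(4B^2)$. The solver minimizes the nominal mean of the last test, subject to independence of $S$ and $A$ under $\tilde Q$. This is a linear program, and constant predictions are feasible for it.

**Corollary 6.1.** Let $\varepsilon_n=\log^4(nK)/\sqrt n$. For every $P$, $\hat\eta$ and $\hat\tau$,
$$\mathbb E\,\mathcal U(\hat\pi)\le C\varepsilon_n.$$
If the covariance matrix of $\tau(X)$ has all eigenvalues at least $\gamma>0$ on $\{u:\sum_su_s=0\}$, then also
$$\mathbb E\,\mathcal R(\hat\pi)\le\mathcal R^\star+8B\,\mathbb E|\hat\eta(X)-\eta(X)|+\frac{CB^2}{\gamma}\big(d(\hat\tau,\tau)+\varepsilon_n\big).$$

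In Lemma 5.1 of Chzhen, Hebiri and Taturyan (2024), the error of $\hat\tau$ is added to the unfairness. Here it affects only the risk. The algorithm needs neither $p$ nor $\gamma$.

## 7 Conclusion

Up to logarithms, a constraint that can always be met can be enforced from the data needed to audit it. The reason is that a forecast can be made to pass its own tests at nearly the parametric rate.

**Limitations.** The estimators for unknown $\tau$ come from a minimax argument, and we give no efficient implementation. The bounds hold in expectation, and their logarithmic factors are probably not sharp. The accuracy guarantee of Theorem 5.3 uses polynomially more unlabeled than labeled observations.

## Appendix A. Proofs for Section 3

We first show that the square root of conditional mutual information is Lipschitz in Hellinger distance.

**Lemma A.1.** Let $q,q'$ be laws of a finite-valued triple $(Z,V,Y)$ with $Y\in[K]$. Suppose that under both laws, $\mathbb P(Y=y\mid Z,V)\ge1/(2K)$ for all $y$. Then
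$$\Big|\sqrt{I_q(Y;V\mid Z)}-\sqrt{I_{q'}(Y;V\mid Z)}\Big|\le\sqrt{2+\log2K}\;\big\|\sqrt q-\sqrt{q'}\big\|_2.$$

*Proof.* For a nonnegative measure $q$, not necessarily normalized, set
$$\rho(z,v,y)=\frac{q(y\mid z,v)}{q(y\mid z)},\qquad I(q)=\sum q\log\rho.$$
Let $f_t=(1-t)\sqrt q+t\sqrt{q'}$ and $q_t=f_t^2$. The hypothesis reads $f(z,v,y)\ge(2K)^{-1/2}\|f(z,v,\cdot)\|_2$, which is a convex condition on $f$. Hence $\rho\le2K$ along the path.

For $0<t<1$ the support of $q_t$ is constant. Expanding $I$ into four sums of the form $\sum q\log q$ shows that $\partial I/\partial q(z,v,y)=\log\rho(z,v,y)$. By Cauchy–Schwarz,
$$\Big|\frac{d}{dt}I(q_t)\Big|\le2\big\|\sqrt q-\sqrt{q'}\big\|_2\Big(\sum q_t\log^2\rho\Big)^{1/2}.$$

Put $R=\log2K$. For $0<u\le e^R$,
$$u\log^2u\le(2+R)(u\log u-u+1).$$
Indeed, the right side minus the left side vanishes at $1$ and has derivative $(R-\log u)\log u$. Take $u=\rho$ and integrate against $q_t(z,v)q_t(y\mid z)$, which has the same total mass as $q_t$. This gives $\sum q_t\log^2\rho\le(2+R)I(q_t)$.

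Thus, for every $\iota>0$, the derivative of $\sqrt{I(q_t)+\iota}$ is bounded in absolute value by $\sqrt{2+R}\,\|\sqrt q-\sqrt{q'}\|_2$. Integrate, use continuity at the endpoints, and let $\iota\to0$. ∎

**Proof of Lemma 3.1.** The variables $U,V,W$ below are finite-valued and may be defined on extensions of the probability space.

For a random law $\nu$, draw $(X,S)$ from $\nu$ conditionally on all other variables. Using independent randomness, let $Y$ equal $S$ with probability $1/2$ and be uniform on $[K]$ otherwise. Define
$$e(\nu;V\mid U)=\sqrt{I(Y;V\mid X,U)},\qquad\sigma^2=\frac{2+\log2K}{m}.$$
We construct $U_j$ from $(U_{j-1},D_j)$ and fresh randomness so that, for all $V$,
$$e(P_j;V\mid U_j)\le\lambda_j\sqrt{\mathrm{Ent}(V\mid U_j)+b_j},\qquad\lambda_j=(5j+1)\sigma,\quad b_j=1+m2^{-j}.\tag{1}$$
For $j=0$, take $U_0$ constant and use $e^2\le\log K\le m\sigma^2$. Now suppose that (1) holds at $j-1$, and write $U=U_{j-1}$, $\lambda=\lambda_{j-1}$, $b=b_{j-1}$.

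*Part I: comparing a batch with its population.* We claim that for $\nu\in\{D_j,P_j\}$ and all $W,V$,
$$\big|e(\nu;V\mid U,W)-e(P_{j-1};V\mid U,W)\big|\le\sigma\sqrt{\mathrm{Ent}(W,V\mid U)}.\tag{2}$$

Condition on $F=(P_0,D_1,\dots,P_{j-1},U)$. The law $\nu$ is still $m$-regular around $P_{j-1}$, because $U$ was generated from the earlier batches. Consider a value of $(W,V)$ with conditional probability $p>0$, and let $\bar\nu$ be the conditional mean of $\nu$ on that event. For every $f$, Jensen's inequality gives
$$p\exp(m\bar\nu f)\le\mathbb E[\exp(m\nu f)\mid F]\le(P_{j-1}e^f)^m.$$
The variational formula for relative entropy yields $\mathrm{KL}(\bar\nu\|P_{j-1})\le m^{-1}\log(1/p)$.

After averaging, the two laws of $(F,W,V,X,S)$ obtained by sampling from $\nu$ and from $P_{j-1}$ have relative entropy at most $\mathrm{Ent}(W,V\mid F)/m\le\mathrm{Ent}(W,V\mid U)/m$. By data processing, the same bound holds for the two laws of $(U,W,V,X,Y)$. Since $\|\sqrt q-\sqrt{q'}\|_2^2\le\mathrm{KL}(q\|q')$, Lemma A.1 with $Z=(X,U,W)$ proves (2).

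*Part II: choosing what to reveal.* Put $\lambda'=\lambda+3\sigma$ and
$$\Psi(W)=e(D_j;W\mid U)^2-\lambda'^2\,\mathrm{Ent}(W\mid U).$$
This is at most $\log K$, and it is zero for constant $W$. Choose $W$ with
$$\Psi(W)\ge\max\{0,\ \sup\Psi-\lambda'^2/2\}.$$
The value $\Psi(W)$ depends only on the joint law of $(U,D_j,W)$. We may therefore generate $W$ from $(U,D_j)$ with fresh randomness. Set $U_j=(U,W)$ and $w=\mathrm{Ent}(W\mid U)$.

By $\Psi(W)\ge0$, (2) and the induction hypothesis,
$$\lambda'^2w\le e(D_j;W\mid U)^2\le(\lambda+\sigma)^2(w+b).$$
Since $\lambda'^2-(\lambda+\sigma)^2\ge4\sigma(\lambda+\sigma)$, we obtain
$$w\le\frac{(\lambda+\sigma)b}{4\sigma}.\tag{3}$$

*Part III: halving the additive term.* Take any $V$ and put $t=\mathrm{Ent}(V\mid U_j)$. We have $\Psi((W,V))\le\Psi(W)+\lambda'^2/2$. The chain rules for entropy and information turn this into
$$e(D_j;V\mid U_j)^2\le\lambda'^2(t+1/2).$$
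Apply (2) to both $D_j$ and $P_j$, noting that $\mathrm{Ent}(W,V\mid U)=w+t$. Then use concavity of the square root:
$$\begin{aligned}e(P_j;V\mid U_j)&\le\lambda'\sqrt{t+1/2}+2\sigma\sqrt{t+w}\\&\le(\lambda'+2\sigma)\sqrt{t+\frac12+\frac{2\sigma w}{\lambda'+2\sigma}}.\end{aligned}$$
By (3), the last fraction is at most $b/2$. Since $\lambda'+2\sigma=\lambda_j$ and $(1+b)/2=b_j$, this proves (1).

Finally, take $U=U_J$. Then $b_J\le2$ and $\lambda_J\le6J\sigma$. Passing from $S$ to $Y$ halves $\ell_1$ distances between conditional laws. By Pinsker's inequality, the left side in the lemma is at most $8e(P_J;V\mid U)^2$, and (1) concludes the proof. ∎

**Proof of Lemma 3.2.** Write $\Delta=P_J-\mu_J\otimes\tau_U$ and $\tau_{U,V}(x)=\mathrm{Law}(S\mid X=x,U,V)$. If $g$ is determined by $(U,V)$ and $\|g\|_\infty\le c$, Lemma 3.1 gives
$$\mathbb E\,\Delta g=\mathbb E\big\langle\tau_{U,V}(X)-\tau_U(X),\,g(X,\cdot)\big\rangle\le c\,\alpha\sqrt{\mathrm{Ent}(V\mid U)+2}.\tag{4}$$
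Replace $\mathcal G_U$ by the closure of $\mathcal G_U\cup(-\mathcal G_U)$, which does not change $\mathfrak R_n$. Let $g^\star$ maximize $\Delta g$ over it. The first claim is (4) with $V=g^\star$.

For the second claim we use covering numbers. Points $z_1,\dots,z_d$ are *$\beta$-shattered* if there are levels $c_i$ such that, for every sign vector $\epsilon$, some $g$ in the class satisfies $\epsilon_i(g(z_i)-c_i)\ge\beta$ for all $i$. Let $\mathrm{fat}_\beta$ be the largest such $d$. By Alon et al. (1997), for $0<\delta\le1$ a class of $[-1,1]$-valued functions on $D$ points has a sup-norm $\delta$-net of log-cardinality at most
$$C(1+\mathrm{fat}_{\delta/4})\log^2(2D/\delta).$$

Suppose that $d\geq1$ points are $\beta$-shattered with $\beta>r$. Then $d<n$, since otherwise $\mathfrak R_n\ge\beta$. Repeat each point $\ell=\lfloor n/d\rfloor$ times. Khintchine's inequality gives $nr\ge\beta d\sqrt{\ell/2}\ge\beta\sqrt{nd}/2$. Hence $\mathrm{fat}_\beta\le4nr^2/\beta^2$.

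The claim is trivial if $r\ge1/4$. Otherwise let $L$ be the largest integer with $2^{-L}>4r$, so that $L\le\log_2n$. For $0\le i\le L$, choose a $2^{-i}$-net determined by $U$, of log-cardinality at most $Cnr^24^i\log^2(nK|\mathcal X|)$. Use $\{0\}$ for $i=0$. Let $g_i$ be the point of the $i$th net closest to $g^\star$.

Apply (4) with $V=(g_i,g_{i-1})$ and $c=3\cdot2^{-i}$:
$$\mathbb E\,\Delta(g_i-g_{i-1})\le C\alpha\sqrt n\,r\log(nK|\mathcal X|).$$
The remainder satisfies $\Delta(g^\star-g_L)\le2\cdot2^{-L}\le16r$. Summing proves the claim. ∎

**Proof of Theorem 3.3.** Set $J=\lceil\log_2n\rceil$ and $m=\lfloor n/J\rfloor$, so that $\alpha^2\le C\log^3n\,\log K/n$. Let $\varepsilon_1$ be the relevant bound of Lemma 3.2 plus $1/n$, and let $\varepsilon_2=3\alpha^2+2/n$. Restrict the values of forecasts to a finite $1/n$-net of $(\Delta_K,\ell_1)$. There are then finitely many deterministic estimators.

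Consider the game in which nature chooses $P$ and an index $V\in\{1,2\}$. The loss is
$$\frac{\mathbb E\|P-\mu\otimes\tilde\tau\|_{\mathcal G(\tilde\tau)}}{\varepsilon_1}\ \text{ if }V=1,\qquad\frac{\mathbb E\,d^2(\tilde\tau,\tau)-d^2(\hat\tau,\tau)}{\varepsilon_2}\ \text{ if }V=2.$$
It suffices to achieve average loss at most $2$ against every finitely supported prior on $(P,V)$. Indeed, the minimax theorem then gives a randomized estimator with loss at most $2$ on any finite set of nature's choices. Compactness of the simplex of randomized estimators extends this to all choices.

Fix such a prior. Apply Lemma 3.1 with $P_j=P$ and with $D_j$ the empirical laws of disjoint batches of size $m$. Let $\tilde\tau$ be $\tau_U$ rounded to the net. The class $\mathcal G(\tilde\tau)$ is determined by $U$, and the first loss is nonnegative. By Lemma 3.2, the event $V=1$ contributes at most $1$.

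For the other event, note that $\tau_{U,V}(X)=\mathbb E[\tau(X)\mid X,U,V]$. With all forecasts evaluated at $X$, orthogonality and Lemma 3.1 give
$$\begin{aligned}\mathbb E\big[\|\tau_U-\tau\|_2^2\,\mathbb 1_{V=2}\big]&=\mathbb E\big[\|\tau_{U,V}-\tau\|_2^2\,\mathbb 1_{V=2}\big]+\mathbb E\big[\|\tau_{U,V}-\tau_U\|_2^2\,\mathbb 1_{V=2}\big]\\&\le\mathbb E\big[\|\hat\tau-\tau\|_2^2\,\mathbb 1_{V=2}\big]+\alpha^2(\log2+2).\end{aligned}$$
Rounding adds at most $2/n$, so this event also contributes at most $1$. ∎

**Proof of Lemma 3.4.** Condition on $\xi$. Let $c$ denote a choice of the insertion position and of the $k-1$ ordered indices. Let $\pi_c$ be the resulting predictor, so that $\hat\pi$ is the average of the $\pi_c$. Let $\mu_c$ be the empirical law of the $k$ unused features. These are independent of $\pi_c$, so Jensen's inequality and symmetrization give
$$\mathbb E\|P\pi_c-(\mu_c\otimes\tau)\pi_c\|_{\mathcal H}\le2\mathfrak R_k(\mathcal H).\tag{5}$$

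Choosing $c$ and then one unused index is the same as choosing an ordered $k$-tuple of distinct indices and then one position. Therefore
$$\operatorname*{avg}_c\,(\mu_c\otimes\tau)\pi_c=\operatorname*{avg}_{i_1,\dots,i_k}\ \frac1k\sum_{j=1}^k\delta_{X_{i_j}}\otimes\tau(X_{i_j})\otimes q_j(X_{i_1},\dots,X_{i_k}).$$
Every tuple has the law of $(X_1,\dots,X_k)$. The first claim follows from (5), the Lipschitz property and convexity. For the second, $\tau(X_i)$ is the conditional mean of $\delta_{S_i}$ given the features and $\xi$, so Jensen's inequality applies again. ∎

## Appendix B. Proofs of statistical guarantees

**Proof of Theorem 5.1.** Use the batch rule that minimizes $\Phi(k^{-1}\sum_i\delta_{x_i}\otimes\tau(x_i)\otimes q_i)$. For any fixed $\pi$, the choice $q_i=\pi(\cdot\mid X_i)$ has expected value at most $\Phi(P\pi)+2\mathfrak R_k(\mathcal H)$, as in (5). Apply Lemma 3.4. ∎

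**Proof of Theorem 5.2.** Since $\Phi$ has oscillation at most $2$, we may assume that $n$ exceeds a universal constant. Set $J=\lceil\log_2n\rceil$, $m=\lfloor n/(J+2)\rfloor$ and, in this proof, $N=(J+1)m$.

*Part I: a game on fixed features.* Fix $x\in\mathcal X^N$. Nature chooses $s\in[K]^N$. The set $[N]$ is then split uniformly into ordered blocks $B_1,\dots,B_{J+1}$ of size $m$. The learner sees the split and the labels in the first $J$ blocks. It outputs a predictor $\pi$ and pays
$$\Phi\Big(\frac1m\sum_{i\in B_{J+1}}\delta_{(x_i,s_i)}\otimes\pi(\cdot\mid x_i)\Big).\tag{6}$$
We show that some strategy has expected loss at most $v(\Phi)+Cr_n\log^4(nK)$ for every $s$. The expected loss is convex and continuous on the compact convex set of strategies. By the minimax theorem it suffices to treat a given prior on $s$, and by convexity we may randomize.

Apply Lemma 3.1 with a one-point feature space and hidden alphabet $[N]\times[K]$. Let $D_j$ be the empirical law of $(i,s_i)$ on $B_j$, and let $P_j$ be its empirical law on $B_{j+1}\cup\dots\cup B_{J+1}$. Given the past, each is the empirical law of at least $m$ draws without replacement from $P_{j-1}$. So the lemma applies, with $\alpha^2\le C\log^4(nK)/n$.

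Let $P'$ be the image of $\mathbb E[P_J\mid U]$ under $(i,s)\mapsto(x_i,s)$. Output a predictor with $\Phi(P'\pi)\le v(\Phi)$. The class
$$\mathcal G_U=\Big\{(i,s)\mapsto\sum_a\pi(a\mid x_i)h(x_i,s,a):h\in\mathcal H\Big\}$$
satisfies $\mathfrak R_n(\mathcal G_U)\le r_n$ by Jensen's inequality. The loss (6) is at most $v(\Phi)+\|P_J-\mathbb E[P_J\mid U]\|_{\mathcal G_U}$. Lemma 3.2 gives the required bound.

*Part II: passing to the population.* Define a batch rule of size $m$ as follows. Draw the split independently of the data. Place $Jm$ labeled observations in the first $J$ blocks and the batch in the last. Apply the strategy of Part I for the resulting feature vector, and output its predictions on the last block.

For an i.i.d. batch, the $N$ arranged pairs, including the unobserved labels, are i.i.d. and independent of the split. Part I therefore applies conditionally on them. Use the features of $2m-1$ further observations in Lemma 3.4. This adds
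$$2\mathfrak R_m(\mathcal H)\le2(n/m)r_n\le Cr_n\log n.$$
At most $(J+2)m\le n$ observations are used. ∎

**Proof of Theorem 5.3.** Complete the batch with its unobserved labels. The arranged pairs $(X_i,S_i)_{i\le N}$ are i.i.d. and independent of $i_1,\dots,i_n$. Conditionally on these pairs, the sample in step 3 is i.i.d. from $N^{-1}\sum_i\delta_{(i,S_i)}$. The choice of estimator depends only on the features, and $\mathfrak R_n(\mathcal G(\theta))\le r_n$ by Jensen's inequality. Since $N\le2n^2$, Theorem 3.3 gives
$$\mathbb E\|Q^\circ-\tilde Q\|_{\mathcal H}\le Cr_n\log^4(nK),\qquad Q^\circ=\frac1N\sum_i\delta_{(X_i,S_i)}\otimes q_i.\tag{7}$$
Averaging over only the $k$ batch positions changes $Q^\circ$ by at most $2n/N$ in $\|\cdot\|_{\mathcal H}$. Lemma 3.4 and $\mathfrak R_k(\mathcal H)\le r_n$ prove the first claim.

Let $e_s$ be the $s$th basis vector of $\mathbb R^K$. Theorem 3.3 also gives
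$$\mathbb E\,\frac1N\sum_i\big(\|\tilde\theta_i-e_{S_i}\|_2^2-\|\hat\tau(X_i)-e_{S_i}\|_2^2\big)\le\frac{C\log^3n\,\log K}{n}.$$
Replacing $e_{S_i}$ by $\tau(X_i)$ changes the $i$th summand by $2\langle\tilde\theta_i-\hat\tau(X_i),e_{S_i}-\tau(X_i)\rangle$. This has mean zero at the batch positions, whose labels are not used. It is at most $4$ at each of the other $n$ positions. The second claim follows. ∎

**Proof of Proposition 5.4.** Let $z_1,\dots,z_n$ attain $\mathfrak R_n(\mathcal F)$, and let $b$ be uniform on $\{0,1\}^n$. In the first two parts, $\mathcal A=\{0,1\}$ and $\Phi(Q)=\|Q\|_{\mathcal H}$. Each test will be $f(z_i)$ times a factor in $\{-1,0,1\}$ that does not depend on $f$, so $\mathfrak R_n(\mathcal H)\le\mathfrak R_n(\mathcal F)$.

*Part 1.* Take $\mathcal X=[n]$, $S\in\{0,1\}$ and tests $f(z_i)(s-a)$. Sampling $A$ from $\tau(X)$ shows that $v(\Phi)=0$. Let $X$ be uniform and $S=b_X$. Then
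$$\Phi(P\hat\pi)=\sup_f\Big|\frac1n\sum_if(z_i)\big(b_i-\hat\pi(1\mid i)\big)\Big|.$$
Given the data, the signs $\epsilon_i=2b_i-1$ at unseen indices are independent and uniform. By symmetry, and then Jensen's inequality over the set of unseen indices,
$$\mathbb E\,\Phi(P\hat\pi)\ge\mathbb E\sup_f\Big|\frac1{2n}\sum_{i\text{ unseen}}\epsilon_if(z_i)\Big|\ge\frac{(1-1/n)^n}{2}\,\mathfrak R_n(\mathcal F)\ge\frac{\mathfrak R_n(\mathcal F)}8.$$

*Part 2.* Take $\mathcal X=[n]\times\{0,1,\star\}$. The tests equal $f(z_i)u$ at $x=(i,u)$ with $u\in\{0,1\}$, and $-f(z_i)a$ at $x=(i,\star)$. Let $X$ be uniform on the $2n$ points $(i,b_i)$ and $(i,\star)$. Predicting $b_i$ at $(i,\star)$ gives $\Phi=0$. The argument of Part 1 applies with an additional factor $1/2$.

*Part 3.* We use masked coordinates, a device of Shalev-Shwartz et al. (2009). Let $D=2^{n+1}$ and let $b$ be uniform on $\{0,1\}^D$. The variable $S\in\{0,1,\star\}^D$ reveals each coordinate of $b$ independently with probability $1/2$.

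Given a forecast $\tau'$, let $b'_j$ be the more probable of the values $0,1$ of $S_j$ under $\tau'$. Let $g_j(s)$ indicate that $s_i=1-b'_i$ for some $i\le j$, and set $u_j=\tau'g_j$ and $u_0=0$. Note that $Pg_j\in\{0\}\cup[1/2,1]$. Define $\mathcal G(\tau')$ by the first case that applies.

- If $u_D<3/8$, use $g_D$. The error is at least $1/8$ unless $b'=b$.
- If some $u_j\in[1/8,3/8]$, use $g_j$. The error is at least $1/8$.
- Otherwise $u_j-u_{j-1}\ge1/4$ for some $j$. Use $\mathbb 1\{s_j=0\}$ and $\mathbb 1\{s_j=1\}$. Both have mean at least $1/4$ under $\tau'$, and one has mean zero under $P$.

Any estimator recovers $b$ with probability at most $(1-2^{-n-1})^D\le1/e$. The expected error is therefore at least $(1-1/e)/8\ge1/16$. ∎

## Appendix C. Proof of Corollary 6.1

Doob's maximal inequality, applied within each group and to the whole sample, gives $r_n\le5/\sqrt n$. Write $\bar\theta=N^{-1}\sum_i\tilde\theta_i$.

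*Fairness guarantee.* The function
$$\Phi(Q)=\tfrac12\max_{s,y}\big|Q(S=s,A\le y)-p_sQ(A\le y)\big|$$
is a criterion, and $\mathcal U(\pi)=2\Phi(P\pi)$. Nominal independence gives $2\Phi(\tilde Q)\le\|\bar\theta-p\|_\infty$. By (7) with $y=B$, the expectation of this norm is at most $C\varepsilon_n+N^{-1/2}$. Apply Theorem 5.3.

*Risk guarantee.* Let $\pi$ be any predictor with $A$ independent of $S$. Clipping and rounding to the grid preserve independence and increase the risk by at most $CB^2/\sqrt n$. So we may assume that $\pi$ is supported on $\mathcal A$. By Theorem 5.3,
$$\kappa:=\mathbb E\,\frac1N\sum_i\|\tilde\theta_i-\tau(X_i)\|_2\le d(\hat\tau,\tau)+C\varepsilon_n.$$

Put $u_i=\tilde\theta_i-\bar\theta$ and
$$\tilde\Sigma=\frac1N\sum_iu_iu_i^\top,\qquad\Delta_a=\frac1N\sum_iu_i\,\pi(a\mid X_i),\qquad\delta=\sum_a\|\Delta_a\|_2.$$
The vectors $(\tau(X_i)-p)\pi(a\mid X_i)$ are independent and centered, with second moment at most $2\mathbb P(A=a)$. Also $\mathbb E\|\bar\theta-p\|_2\le\kappa+N^{-1/2}$. Consequently,
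$$\mathbb E\,\delta\le2\kappa+N^{-1/2}+\sqrt{2|\mathcal A|/N}.$$
Since $\|\theta\theta^\top-\theta'\theta'^\top\|_{\rm op}\le2\|\theta-\theta'\|_2$ on $\Delta_K$, we also have
$$\mathbb E\|\tilde\Sigma-\mathrm{Cov}(\tau(X))\|_{\rm op}\le4\kappa+3N^{-1/2}.$$
By Markov's inequality, outside an event of probability $C(\kappa+N^{-1/2})/\gamma$, the eigenvalues of $\tilde\Sigma$ on the sum-zero subspace are at least $\gamma/2$.

When this holds, take the inverse on that subspace, put $c=2\sqrt2/\gamma$, and define
$$q_i'(a)=\frac{\pi(a\mid X_i)+c\|\Delta_a\|_2-\langle\tilde\Sigma^{-1}\Delta_a,u_i\rangle}{1+c\delta}.$$
The term added to $\pi$ is nonnegative because $\|u_i\|_2\le\sqrt2$. Its sum over $a$ is $c\delta$ because $\sum_a\Delta_a=0$. Hence $q_i'$ is a law. Moreover $\sum_iu_iq_i'(a)=0$ for every $a$, so $q'$ is feasible for the solver. Its nominal risk exceeds that of $\pi$ by at most $4B^2c\delta$. On the exceptional event, the nominal risk is at most $4B^2$.

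Let $\hat{\mathcal R}$ be the risk with $\hat\eta$ in place of $\eta$. Apply Theorem 5.3 to the criterion $\hat{\mathcal R}/(4B^2)$ and use $\gamma\le1$:
$$\mathbb E\,\hat{\mathcal R}(\hat\pi)\le\hat{\mathcal R}(\pi)+\frac{CB^2}{\gamma}\big(d(\hat\tau,\tau)+\varepsilon_n\big).$$
Finally, $|\hat{\mathcal R}-\mathcal R|\le4B\,\mathbb E|\hat\eta(X)-\eta(X)|$ for every predictor supported on $\mathcal A$. Taking the infimum over $\pi$ completes the proof. ∎
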